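# Minimax Optimal Fused Trees for Heterogeneous Treatment Effects Estimation under Unknown Confounding Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constants, how accurately a randomized trial and a confounded observational study can match the best $K$-leaf tree for a heterogeneous treatment effect. The rate is sharp jointly in the two sample sizes, the dimension, the number of leaves, the confounding bias and the confidence level. It is attained without knowledge of the bias or of $K$. The method compares two candidate trees by using the observational data for the large part of their difference and the trial for the small part. A single tree attains the rate with a constant factor on the approximation error, also under covariate shift. When the covariate laws agree, an average of four trees attains it with factor one. For one split, the term $\log(pn)\log^4(n)/n$ in the guarantee of Gu et al. (2023) becomes at most $(\log p+\log\log n)/n$, and it falls to the pooled-sample rate as the bias vanishes. Only a bounded conditional second moment is required.

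## 1 Introduction

A heterogeneous treatment effect (HTE) describes how the benefit of a treatment varies with observed covariates. Trees are a common way to estimate it because their leaves define readable subgroups (Athey and Imbens, 2016). A randomized trial identifies the HTE, but it is often too small to support a search over subgroups. An observational study is usually larger, but it may be biased by unmeasured confounders.

Data fusion methods use both sources. They model the confounding function (Kallus et al., 2018), weight two separate estimators (Cheng and Cai, 2021), or use the observational study to reduce the variance of a trial-based estimator (Jung and Yang, 2026). For the average treatment effect, Chen et al. (2021) found the minimax rate $1/(n+m)+\min(\beta^2,1/n)$. Here $n$ and $m$ are the trial and observational sample sizes, and $\beta$ bounds the bias. Related transfer problems have been studied for smooth functions (Cai and Pu, 2024) and for piecewise constant sequences (Wang and Yu, 2023).

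The closest work is the Fused and Accurate Shrinkage Tree (FAST) of Gu et al. (2023). Their Theorem 1 concerns one split among $p$ covariates. Its first part shows that fusion multiplies the mean square error by at most $n\beta^2/(\sigma_{\min}^2+n\beta^2)$, where $\sigma_{\min}^2$ is a variance lower bound. The proof uses the optimal weight, which depends on the unknown bias. Its second part bounds the excess criterion of the selected split, with probability $1-Ce^{-t}$, by a multiple of

$$\{t+\log(pn)\log^4 n\}\,(1/n+1/m). \tag{1}$$

This is never smaller than their trial-only bound. It leaves open whether fusion reduces the cost of finding the split, and what is possible for a whole tree.

This paper answers both questions for the integrated squared error. The contributions are as follows. (i) We introduce a fused criterion whose weights depend on the size of the difference between two candidate trees. (ii) We prove oracle inequalities for trees of every size, with the weights and the partition both learned from the data. (iii) We prove a matching lower bound. We also show that leading constant one is incompatible with this rate if the output must be a single split, or if there is an unknown covariate shift.

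## 2 Background and motivation

### 2.1 Notations

Let $X\in[-1,1]^p$ be the covariates, $D\in\{0,1\}$ the treatment and $Y=Y(D)$ the outcome. The HTE is $\tau(x)=\mathbb E\{Y(1)-Y(0)\mid X=x\}$. We observe two independent i.i.d. samples: a trial $\mathcal R$ of size $n\ge2$, marked by $S=1$, and an observational sample $\mathcal O$ of size $m\ge0$, marked by $S=0$. Put $N=n+m$ and

$$\widetilde Y=\frac{YD}{e(X,S)}-\frac{Y(1-D)}{1-e(X,S)},$$

where $e(\cdot,1)$ is the known trial propensity and $e(\cdot,0)$ is any fixed working propensity.

**Assumption 1.** $\mathbb E(\widetilde Y\mid X,S=1)=\tau(X)$.

This follows from transportability, randomization and overlap, which form Assumption 1 of Gu et al. (2023). The bias function is

$$b(x)=\mathbb E(\widetilde Y\mid X=x,S=0)-\tau(x).$$

It includes any error in the working propensity.

Let $P$ be the covariate law in the trial and $\|\cdot\|$ the $L^2(P)$ norm. The loss is $R(f)=\|f-\tau\|^2$. We write $\mathbb E_{\mathcal I}$ for the average over a sample $\mathcal I$, and $[z]_\gamma=\max\{-\gamma,\min(z,\gamma)\}$.

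### 2.2 Tree-based methods

Let $\mathcal F_K$ be the set of trees with at most $K$ leaves, splits of the form $x_q\le c$, and a constant value on each leaf. Our benchmark is

$$A_K=\inf_{f\in\mathcal F_K}R(f).$$

No fused $K$-leaf tree has smaller loss, even with oracle weights and an oracle partition. The case $K=2$ is the single split.

For one sample with sub-Gaussian noise, Xu et al. (2026, Theorem 3.1) bound the loss of the least squares tree by

$$\frac{1+\delta}{1-\delta}\Big\{A_K+C\,\frac{K\log(np)+t}{\delta n}\Big\},\qquad 0<\delta<1. \tag{2}$$

Chatterjee and Goswami (2021) give a fixed-design analogue. For a Gaussian sequence with $K$ constant pieces, the minimax rate is $(\log\log n)/n$ if $K=2$ and $K\log(en/K)/n$ if $K\ge3$; see Gao et al. (2020). The same distinction appears here. For $x\ge0$ define

$$H_2(x)=\log\{p\log(16+x)\},\qquad H_K(x)=K\log\{p(e+x/K)\}\quad(K\ge3).$$

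The function $H_K(x)$ is nondecreasing in $K$ and $x$. It satisfies $H_K(x)\ge K/2$ and $H_K(ax)\le C_aH_K(x)$ for $a\ge1$. For a confidence parameter $t\ge1$, our rate is

$$r_K(\beta)=\frac{H_K(N)+t}{N}+\min\Big\{\beta^2,\ \frac{H_K(n\beta^2)+t}{n}\Big\}. \tag{3}$$

### 2.3 Shrinkage estimation

Classical shrinkage combines an unbiased and a biased estimate of a parameter (Green and Strawderman, 1991), and FAST does this in each leaf. We instead combine two estimates of a difference in loss.

For candidates $f,f'$, put $h=f-f'$ and $\ell=f+f'-2\widetilde Y$. The trial mean of $h\ell$ is $R(f)-R(f')$. Under the same covariate law, its observational mean has bias $-2\int hb\,dP$. Split $h$ into $[h]_\gamma$ and $h-[h]_\gamma$. If $|b|\le\beta$ and $\gamma>0$, then

$$|h-[h]_\gamma|\,|b|\le\frac{\beta}{4\gamma}\,h^2. \tag{4}$$

**Comment** When $\gamma$ is a large multiple of $\beta$, the curvature of the squared loss absorbs the bias in (4). The observational data can therefore be used for $h-[h]_\gamma$. The trial only has to handle functions bounded by $\gamma$, which reduces its search cost from $H_K(n)$ to $H_K(n\gamma^2)$.

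## 3 Methodology

Split the trial into $\mathcal R_1$ and $\mathcal R_2$, of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Let $\mathcal A=\mathcal O$ if $m\ge n$, and $\mathcal A=\mathcal R_1$ otherwise, so that $|\mathcal A|\ge N/4$. With $\kappa\ge1$ the covariate-shift bound in Assumption 2 below, set

$$\eta=1/(64\kappa^2),\qquad \psi(z)=[z]_{4/\eta}.$$

Fix a maximal size $\bar K\ge2$, for example $\bar K=N$. Let $\mathcal T$ be the countable set of trees with at most $\bar K$ leaves, rational thresholds, and values in $N^{-1}\mathbb Z\cap[-1,1]$. The size $k(f)$ of a tree is the larger of $2$ and its number of leaves.

### 3.1 Local fusion of loss differences

Fix $\gamma\ge0$. For $f,f'\in\mathcal T$, let $K=\max\{k(f),k(f')\}$. Put $\gamma'=\gamma$ if $n\gamma^2>H_K(n\gamma^2)+t$, and $\gamma'=0$ otherwise. With $h$ and $\ell$ as in Section 2.3, the fused contrast is

$$\Delta_\gamma(f,f')=\mathbb E_{\mathcal R_1}\psi\big([h]_{\gamma'}\ell\big)+\mathbb E_{\mathcal A}\psi\big((h-[h]_{\gamma'})\ell\big). \tag{5}$$

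It is antisymmetric in $(f,f')$. Where $h(x)\ne0$, it gives the sample $\mathcal A$ the weight $(1-\gamma'/|h(x)|)_+$. The truncation $\psi$ protects against heavy tails.

### 3.2 Adaptive fusion for segmentation

Given a family $\mathcal G$, a contrast $\Delta$ and a penalty $\pi\ge0$, the *single rule* returns a minimizer over $f\in\mathcal G$ of

$$\pi(f)+\max_{f'\in\mathcal G}\{\Delta(f,f')-\pi(f')\}. \tag{6}$$

Min-max selection with truncated loss differences is due to Audibert and Catoni (2011).

Let $\gamma_0=0$ and $\gamma_j=2^j\sqrt{t/n}$ for $1\le j\le J$, where $J$ is the first positive index with $\gamma_J\ge2/\eta$. For a constant $C_0$, we make two passes.

1. For each $j=0,\dots,J$, apply the rule to $\mathcal T$ with contrast $\Delta_{\gamma_j}$ and penalty $\pi(f)=C_0r_{k(f)}(\gamma_j)$. Call the output $g_j$.
2. Apply the rule to the list $g_0,\dots,g_J$ with contrast $\Delta^e(f,f')=\mathbb E_{\mathcal R_2}\psi(h\ell)$. The penalties are $\pi(g_0)=0$ and $\pi(g_j)=C_0(t+\log j)/n$ for $j\ge1$.

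The result is a single tree, denoted $\hat\tau_{\rm tree}$.

**Comment** The zero penalty on $g_0$ allows the final error to be much smaller than $1/n$, although the second pass uses only trial data.

### 3.3 Ensemble fusion

The *pair rule* returns $(f_1+f_2)/2$, where $(f_1,f_2)\in\mathcal G^2$ minimizes

$$\pi(f_1)+\pi(f_2)+\max_{f'\in\mathcal G}\{T(f_1,f_2;f')-5\pi(f')\}, \tag{7}$$

with

$$T(f_1,f_2;f')=\frac{\Delta(f_1,f')+\Delta(f_2,f')}2+\mathbb E_{\mathcal I}\Big\{\frac{(f_1-f')^2+(f_2-f')^2}{16}-\frac{(f_1-f_2)^2}{4}\Big\}.$$

Use this rule in both passes, with $\mathcal I=\mathcal A$ in the first and $\mathcal I=\mathcal R_2$ in the second. The result, $\hat\tau_{\rm ens}$, is an average of four trees.

Combining two candidates to obtain leading constant one is an idea from aggregation theory (Audibert, 2007; Mendelson, 2019). Our analysis of (7) uses a two-point version of the $Q$-aggregation functional (Dai et al., 2012).

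All criteria depend on a tree only through its size and its values at the sample points. They therefore take finitely many values, and all optima are attained. Ties are broken by a fixed enumeration.

## 4 Theoretical guarantee

**Assumption 2.** *(i) $\mathbb E(\widetilde Y^2\mid X,S)\le1$. (ii) The observational covariate law has a density $\rho$ with respect to $P$, and $\kappa^{-1}\le\rho\le\kappa$.*

The bound $1$ in (i) fixes the unit of measurement. It implies $|\tau|\le1$ and $|b|\le2$. The law $P$ is arbitrary and $\rho$ is unknown. We impose no minimum leaf size and no structure on $\tau$ or $b$. Define

$$B(\beta)=\|(|b|-\beta)_+\|^2,$$

which is zero when $\beta\ge\|b\|_\infty$.

**Theorem 1 (Oracle inequalities).** *Suppose Assumptions 1 and 2 hold. There are constants $C_0$ and $C$, depending only on $\kappa$, such that for all $t\ge1$ and $s\ge0$ each of the following statements holds with probability at least $1-e^{-t-s}$.*

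*(i) The single tree satisfies*

$$R(\hat\tau_{\rm tree})\le C\inf_{2\le K\le\bar K,\ \beta\ge0}\{A_K+r_K(\beta)+B(\beta)\}+\frac{Cs}{n}.$$

*(ii) If $\kappa=1$, the average of four trees satisfies*

$$R(\hat\tau_{\rm ens})\le\inf_{2\le K\le\bar K,\ \beta\ge0}\big[A_K+C\{r_K(\beta)+B(\beta)\}\big]+\frac{Cs}{n}.$$

For the lower bounds, let $\mathcal P(\beta,\kappa)$ be the set of distributions that satisfy both assumptions and have uniform $P$, $\widetilde Y\in\{-1,1\}$ and $\|b\|_\infty\le\beta$.

**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $t\ge2$, $K\ge2$ and $0\le\beta\le1$, and let $\hat\tau$ be any estimator. In each case below, the inequality holds with probability greater than $e^{-t}$ under some distribution of the stated kind.*

*(i) For a distribution in $\mathcal P(\beta,1)$ with $A_K=0$,*

$$R(\hat\tau)\ge c\min\{1,r_K(\beta)\}.$$

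*(ii) If $p\ge2$ and $\hat\tau$ takes values in $\mathcal F_2$, then for a distribution in $\mathcal P(\beta,1)$,*

$$R(\hat\tau)-A_2\ge c\{N^{-1/2}+\min(\beta,n^{-1/2})\}.$$

*(iii) For a distribution in $\mathcal P(0,2)$,*

$$R(\hat\tau)-A_K\ge c\min\{1,(H_K(n)+t)/n\}.$$

Our estimators always have loss at most $4$. Taking $s=0$ in Theorem 1 therefore gives the following.

**Corollary 1 (Minimax rate).** *Let $\kappa=1$, $\|b\|_\infty\le\beta\le1$ and $t\ge2$. The smallest bound on $R(\hat\tau)-A_K$ that an estimator can guarantee with probability $1-e^{-t}$ is of order $\min\{1,r_K(\beta)\}$. The one estimator $\hat\tau_{\rm ens}$ attains it for every $\beta$ and every $2\le K\le\bar K$.*

**The cost of a split.** For $K=2$, the remainder is of order

$$\frac{t+\log p+\log\log(16+N)}{N}+\min\Big\{\beta^2,\ \frac{t+\log p+\log\log(16+n\beta^2)}{n}\Big\}.$$

Compared with (1), the fifth power of a logarithm becomes an iterated logarithm. When the bias is small, the whole search is paid for at the pooled sample size. The result also applies inside any fixed node, by conditioning on its sample counts and replacing $\kappa$ by $\kappa^2$. Theorem 2(ii) shows that no rule returning one split can satisfy a bound like (1) uniformly for the excess loss $R-A_2$. This is why part (ii) of Theorem 1 uses an average.

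**The gain from shrinkage.** With $H=H_K(n\beta^2)+t$, the second term of (3) is within a factor two of

$$\frac Hn\cdot\frac{n\beta^2}{H+n\beta^2}.$$

So the reduction factor of Gu et al. (2023) is recovered, up to a constant, with learned weights and a learned partition.

**Borrowing above the noise level.** For the average effect, the optimal rate is attained either by pooling or by using the trial alone (Chen et al., 2021). This fails for trees. Fix $p$, $t$ and $K\ge3$, and take $m\ge n^2$ and $\beta^2=(\log n)^2/n$. Pooling can incur squared bias of order $(\log n)^2/n$, and the trial-only minimax rate is $(\log n)/n$. The fused rate is $(\log\log n)/n$.

**One sample.** Even for $m=0$, Theorem 1(ii) improves on (2). It has leading constant one and the optimal logarithm, and it needs only two conditional moments.

**Comment** Gu et al. (2023) assume an unconditional sub-Gaussian tail in place of Assumption 2(i). In that case, clip $\widetilde Y$ at a large multiple of $\sqrt{\log N}$ and rescale. Clipping moves both regression functions by at most $N^{-2}$ in $L^2(P)$. Theorem 1 then holds with $r_K$ and $s/n$ multiplied by $\log N$, and with $C$ depending also on the tail constants.

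## 5 Discussion

The rate (3) shows how the work divides between the two samples. The observational study resolves features of the HTE that are larger than its bias, and the trial pays only for the features below that level.

Our guarantees concern the rules of Section 3 and do not cover the greedy FAST algorithm. These rules use exhaustive search, which is polynomial in $N$ and $p$ for fixed $\bar K$ but expensive for large trees. They take $t$, $\kappa$ and the second-moment bound as inputs. We have not optimized the constants or run experiments. It remains open whether a greedy procedure based on (5) attains the same rate.

## References

Athey, S. and Imbens, G. (2016). Recursive partitioning for heterogeneous causal effects. *Proceedings of the National Academy of Sciences*, 113:7353–7360.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems*, 20.

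Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *The Annals of Statistics*, 39:2766–2794.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500.

Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

Chatterjee, S. and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *The Annals of Statistics*, 49:2531–2551.

Chen, S., Zhang, B., and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.

Cheng, D. and Cai, T. (2021). Adaptive combination of randomized and observational data. arXiv:2111.15012.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *The Annals of Statistics*, 42:1564–1597.

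Dai, D., Rigollet, P., and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *The Annals of Statistics*, 40:1878–1905.

Gao, C., Han, F., and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *The Annals of Statistics*, 48:629–654.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *The Annals of Probability*, 34:1143–1216.

Green, E. and Strawderman, W. (1991). A James-Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association*, 86:1001–1006.

Gu, J., Tang, C., Yan, H., Cui, Q., Li, L., and Zhou, J. (2023). FAST: a fused and accurate shrinkage tree for heterogeneous treatment effects estimation. *Advances in Neural Information Processing Systems*, 36.

Juditsky, A., Rigollet, P., and Tsybakov, A. B. (2008). Learning by mirror averaging. *The Annals of Statistics*, 36:2183–2206.

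Jung, Y. and Yang, S. (2026). Prediction-powered data fusion for treatment effect estimation. arXiv:2610.12332.

Kallus, N., Puli, A. M., and Shalit, U. (2018). Removing hidden confounding by experimental grounding. *Advances in Neural Information Processing Systems*, 31.

Mendelson, S. (2019). An unrestricted learning procedure. *Journal of the ACM*, 66(6).

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, F. and Yu, Y. (2023). Transfer learning for piecewise-constant mean estimation: Optimality, $\ell_1$- and $\ell_0$-penalisation. arXiv:2310.05646.

Xu, Z., Ghosh, S., and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

# APPENDIX

## A Proof of Theorem 1

The lemmas used below are in Appendix C. Constants $C$ depend only on $\kappa$, and those in (8), (9) and (11) do not depend on $C_0$. If $\mathcal A=\mathcal R_1$, read $b=0$ and $\rho=1$ in Steps 1 and 2, which only improves the bounds.

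**Step 1 (Accuracy of the fused contrast).** Fix $\gamma\ge0$ and up to three deterministic trees in $\mathcal T$, called anchors. For each anchor, apply Lemma 3 with $u=t+s+3$ three times: to $\mathcal R_1$ at level $\gamma$, and to $\mathcal A$ at levels $\gamma$ and $0$. Since $9e^{-3}<1/2$, all conclusions hold together with probability at least $1-e^{-t-s}/2$. We work on this event.

Let $f_0$ be an anchor and $f\in\mathcal T$. Put $K=\max\{k(f),k(f_0)\}$, $h=f-f_0$, $h_1=[h]_{\gamma'}$ and $h_2=h-h_1$. Define

$$W(f,f_0)=\int(h_1+\rho h_2)(f+f_0-2\tau)\,dP.$$

We claim that

$$|\Delta_\gamma(f,f_0)-W(f,f_0)|\le5\kappa\eta\|h\|^2+C\{r_K(\gamma)+B(\eta\gamma)+s/n\}. \tag{8}$$

There are three sources of error.

*Sampling.* If $\gamma'=0$, the first term of (5) vanishes. Otherwise $\{H_K(n\gamma^2)+t\}/n\le r_K(\gamma)$. In both cases, Lemma 3 bounds the deviation of $\Delta_\gamma(f,f_0)$ from its mean by $2\kappa\eta\|h\|^2+C\{r_K(\gamma)+s/n\}$.

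*Truncation.* We have $|z-\psi(z)|\le\eta z^2/16$, $\mathbb E(\ell^2\mid X,S)\le16$ and $h_1^2+h_2^2\le h^2$. Removing $\psi$ therefore changes the mean by at most $\kappa\eta\|h\|^2$.

*Confounding.* Without $\psi$, the mean is $W(f,f_0)-2\int h_2b\rho\,dP$. Pointwise,

$$|h_2b|\le\eta\gamma|h_2|+\frac{\eta h^2}{2}+\frac{(|b|-\eta\gamma)_+^2}{2\eta}.$$

If $\gamma'>0$, then $\gamma|h_2|=\gamma(|h|-\gamma)_+\le h^2/4$. If $\gamma'=0$, then $\gamma|h_2|\le h^2/4+\gamma^2$ and $\gamma^2\le r_K(\gamma)$. The confounding error is thus at most $2\kappa\eta\|h\|^2+C\{r_K(\gamma)+B(\eta\gamma)\}$. This proves (8).

When $\kappa=1$, Lemma 3 also gives, for $K=\max\{k(f),k(f'),k(f_0)\}$,

$$\big|\mathbb E_{\mathcal A}(f-f')^2-\|f-f'\|^2\big|\le\eta\big(\|f-f_0\|^2+\|f'-f_0\|^2\big)+C\{r_K(\gamma)+s/n\}. \tag{9}$$

**Step 2 (The first pass).** Fix an index $j$ and a tree $f^*\in\mathcal T$, and put $\gamma=\gamma_j$. We show that, with probability at least $1-e^{-t-s}/2$,

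$$R(g_j)\le C_*R(f^*)+C\{r_{k(f^*)}(\gamma_j)+B(\eta\gamma_j)+s/n\}. \tag{10}$$

Here $C_*$ depends only on $\kappa$ in part (i), and $C_*=1$ in part (ii).

For (i), take the anchor $f^*$. Both $h_1$ and $h_2$ have the sign of $h$, and $f+f^*-2\tau=h+2(f^*-\tau)$. Hence

$$W(f,f^*)\ge\kappa^{-1}\|h\|^2-2\kappa\|h\|R(f^*)^{1/2}\ge\frac{3}{4\kappa}\|h\|^2-4\kappa^3R(f^*).$$

Also $5\kappa\eta\le1/(4\kappa)$. For $C_0$ large enough, (8) verifies the hypothesis of Lemma 1(a) with $c=1/(2\kappa)$ and $w=C\{R(f^*)+B(\eta\gamma)+s/n\}$. This gives (10).

For (ii), we have $\rho=1$, so $W(f,f_0)=R(f)-R(f_0)$. Take as anchors $f^*$ and the pair $(f_1^\circ,f_2^\circ)$ of Lemma 1(b), with $\varepsilon=1/N$. This pair is deterministic because the penalty is deterministic.

Consider a triple with $f'=f^*$ or $(f_1,f_2)=(f_1^\circ,f_2^\circ)$, and let $V$ be as in Lemma 1. Each contrast in $T$ involves an anchor, so (8) applies to it, using antisymmetry if needed. Apply (9) to the three squares in $T$, and note that $\|f_1-f_2\|^2\le4V$. The errors proportional to $V$ total at most

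$$5\eta V+\eta V/8+\eta V\le V/8.$$

For $C_0$ large enough, the remaining errors are at most $\pi(f_1)+\pi(f_2)+\pi(f')+w$, with $w=C\{B(\eta\gamma)+s/n\}$. So (13) holds, and Lemma 1(b) gives (10).

**Step 3 (The second pass).** Condition on $\mathcal R_1$ and $\mathcal O$. For $i\ne i'$, put $h=g_i-g_{i'}$ and let $\ell$ be the corresponding factor. The variables $\psi(h\ell)$ and $h^2$ are bounded by $4/\eta$ and have second moments at most $16\|h\|^2$. By Bernstein's inequality and the truncation bound of Step 1, with probability at least $1-4e^{-u}$,

$$\begin{aligned}|\Delta^e(g_i,g_{i'})-R(g_i)+R(g_{i'})|&\le2\eta\|h\|^2+Cu/n,\\ \big|\mathbb E_{\mathcal R_2}h^2-\|h\|^2\big|&\le\eta\|h\|^2+Cu/n.\end{aligned} \tag{11}$$

Take $u=t+s+4+2\log\{(i+1)(i'+1)\}$. The total failure probability is at most $e^{-t-s}/2$. At least one of $i,i'$ is positive, so for $C_0$ large enough,

$$Cu/n\le\tfrac12\{\pi(g_i)+\pi(g_{i'})\}+Cs/n.$$

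For $i=i'$, both left sides of (11) are zero.

For the single rule, use $R(g_i)-R(g_j)\ge\|g_i-g_j\|^2/2-2R(g_j)$. Lemma 1(a) then applies with comparator $g_j$, $c=1/4$ and $w=2R(g_j)+Cs/n$. For the pair rule, (11) gives (13) for every triple with $w=Cs/n$, and we may let $\varepsilon\downarrow0$. After enlarging $C_*$ in part (i), the output satisfies

$$R(\hat\tau)\le C_*R(g_j)+C\{\pi(g_j)+s/n\}, \tag{12}$$

still with $C_*=1$ in part (ii).

**Step 4 (Choice of the level).** Fix $(K,\beta)$ attaining the infimum in the theorem to within $1/N$. Since $|b|\le2$, we may take $\beta\le2$.

There is $f^*\in\mathcal T$ with $k(f^*)\le K$ and $R(f^*)\le A_K+5/N$. Indeed, clipping leaf values to $[-1,1]$ does not increase $R$, and rounding them costs at most $4/N$. Rational thresholds decreasing to the original thresholds give pointwise convergence, and hence convergence of $R$.

If $\beta^2\le t/n$, take $j=0$. Then $\pi(g_0)=0$, $B(0)\le2\beta^2+2B(\beta)$ and $r_K(0)+\beta^2=r_K(\beta)$.

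Otherwise, take the least $j\ge1$ with $\eta\gamma_j\ge\beta$. Then $j\le J$ and $\gamma_j\le2\beta/\eta$. It follows that $B(\eta\gamma_j)\le B(\beta)$ and $r_K(\gamma_j)\le Cr_K(\beta)$. Since $n\gamma_j^2=4^jt$, we also have

$$t+\log j\le\min\{n\gamma_j^2,\ H_K(n\gamma_j^2)+t\}.$$

Therefore $\pi(g_j)\le C_0r_K(\gamma_j)$.

In both cases $j$ and $f^*$ are deterministic. Combining (10) and (12), and using $1/N\le r_K(\beta)$, proves the theorem. ∎

## B Proof of Theorem 2

**Step 1 (A causal model).** Let $\tau$ and $b$ be any functions bounded by $1/4$. Given $X=x$, a unit is a responder with probability $|\tau(x)|$. A responder has $Y(1)=-Y(0)=\operatorname{sign}(\tau(x))/2$. Any other unit has $Y(1)=Y(0)=U/2$, where $U$ is a hidden fair sign. The HTE is then $\tau$ in both populations.

Treatment is assigned by a fair coin, except for observational non-responders. They are treated with probability

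$$\frac12\Big\{1+\frac{U\,b(x)}{1-|\tau(x)|}\Big\}.$$

Then $e\equiv1/2$ and $\widetilde Y=2Y(2D-1)\in\{-1,1\}$. The conditional mean of $\widetilde Y$ is $\tau$ in the trial and $\tau+b$ in the observational study. In both samples, $D$ is a fair coin independent of $(X,\widetilde Y)$. The data are therefore equivalent to two samples of $(X,\widetilde Y)$.

**Step 2 (Part (i)).** With $b=0$, apply Lemma 4 with $\nu=N$ and $a=1/4$. This gives the lower bound $c\min\{1,(H_K(N)+t)/N\}$.

If $\beta>0$, take instead $b=-\tau$. The observational law then does not depend on $\tau$, so Lemma 4 applies with $\nu=n$ and $a=\beta/4$. This gives $c\min\{\beta^2,(H_K(n\beta^2)+t)/n\}$. The larger of the two bounds proves (i).

**Step 3 (Part (ii)).** We adapt the standard argument against selectors (see Juditsky et al., 2008). Let $z_q=\operatorname{sign}(x_q)$, and for $0\le\varepsilon\le1/8$ put

$$\tau_\pm=(z_1+z_2)/8\pm\varepsilon(z_1-z_2).$$

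In both cases $A_2\le(1/8-\varepsilon)^2$. Under $\tau_+$, a tree in $\mathcal F_2$ that does not split on $x_1$ has loss at least $(1/8+\varepsilon)^2$. Under $\tau_-$, the same is true of one that does split on $x_1$. A wrong decision thus costs at least $\varepsilon/2$.

First take $b=0$ and $\varepsilon=N^{-1/2}/8$. Next take $b=(z_1+z_2)/8-\tau_\pm$ and $\varepsilon=\min(\beta,n^{-1/2})/8$, so that $|b|\le\beta/4$ and the two observational laws agree. Since $\|\tau_+-\tau_-\|^2=8\varepsilon^2$, (16) bounds the total Kullback–Leibler divergence by $1/4$ in each construction. By the two-point inequality stated before Lemma 4, one of the two error probabilities is at least $e^{-1/4}/4>e^{-2}$. The construction with the larger $\varepsilon$ proves (ii).

**Step 4 (Part (iii)).** Consider a reference experiment with uniform covariates, trial regression function $f$ and observational regression function zero. Apply Lemma 4 with $\nu=n$ and $a=1/16$. It gives $f\in\mathcal F_K$ with $|f|\le1/16$ for which the event

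$$\mathcal E=\{\|\hat\tau-f\|^2\ge d\},\qquad d=c\min\{1,(H_K(n)+t)/n\},$$

has reference probability greater than $e^{-t}$.

Divide the leaves of $f$ into finitely many boxes of probability at most $v$, and cut each box into equal halves. Let $\sigma$ equal $1$ on one half and $-1$ on the other, with independent fair orientations across boxes. Set

$$\tau=f+\sigma/8,\qquad b=0,\qquad\rho=1-8f\sigma.$$

Then $\rho\in[1/2,3/2]$, and $\rho$ averages to one on every box. Each choice of $\sigma$ therefore defines a member of $\mathcal P(0,2)$.

Averaged over $\sigma$, the density of one trial observation is $(1+yf)/2$. That of one observational observation is

$$\mathbb E_\sigma\big[(1-8f\sigma)\{1+y(f+\sigma/8)\}/2\big]=1/2.$$

So the averaged joint density equals the reference density whenever all observations lie in different boxes. The two laws are thus within total variation distance $N^2v$.

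Put $u=\hat\tau-f$; the case $\|u\|=\infty$ is trivial. Then

$$R(\hat\tau)-A_K\ge R(\hat\tau)-R(f)=\|u\|^2-\langle u,\sigma\rangle/4.$$

Given the data, the orientations of unvisited boxes are still independent fair signs. The visited boxes have total probability at most $Nv$. By Cauchy–Schwarz on the visited region and on each unvisited box,

$$\mathbb E\{\langle u,\sigma\rangle^2\mid\text{data}\}\le(N+1)v\|u\|^2.$$

On $\mathcal E$, Chebyshev's inequality shows that the excess loss is at least $d/2$, except with conditional probability at most $(N+1)v/(4d)$. For $v$ small enough, the excess loss is at least $d/2$ with averaged probability greater than $e^{-t}$. Some fixed $\sigma$ has the same property. ∎

## C Supporting lemmas

**Lemma 1 (Selection).** *Let $\mathcal G$ be a countable family of functions into $[-1,1]$. Let $\pi\ge0$, $f^*\in\mathcal G$ and $w\ge0$.*

*(a) Suppose that $\Delta$ is antisymmetric and that, for some $c>0$ and all $f\in\mathcal G$,*

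$$\Delta(f,f^*)\ge c\|f-f^*\|^2-\pi(f)-\pi(f^*)-w.$$

*Then the output $\hat f$ of (6) satisfies $R(\hat f)\le2R(f^*)+\{8\pi(f^*)+4w\}/c$.*

*(b) Write $\bar f=(f_1+f_2)/2$ and $V=(\|f_1-f'\|^2+\|f_2-f'\|^2)/2$. For each $\varepsilon>0$ there is a pair $(f_1^\circ,f_2^\circ)$, depending only on $(\mathcal G,P,\tau,\pi,\varepsilon)$, with the following property. Suppose that*

$$\big|T(f_1,f_2;f')-\{R(\bar f)-R(f')+V/8\}\big|\le V/8+\pi(f_1)+\pi(f_2)+\pi(f')+w \tag{13}$$

*whenever $(f_1,f_2)=(f_1^\circ,f_2^\circ)$ or $f'=f^*$. Then the output $\hat f$ of (7) satisfies*

$$R(\hat f)\le R(f^*)+6\pi(f^*)+2w+2\varepsilon.$$

*Proof.* (a) By antisymmetry, the criterion (6) at $f^*$ is at most $2\pi(f^*)+w$. At $\hat f$, the choice $f'=f^*$ shows that it is at least $c\|\hat f-f^*\|^2-2\pi(f^*)-w$. Compare the two values and use $R(\hat f)\le2R(f^*)+2\|\hat f-f^*\|^2$.

(b) We use the identity

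$$R(\bar f)=\{R(f_1)+R(f_2)\}/2-\|f_1-f_2\|^2/4.$$

It also shows that the term in braces in (13) is the value of $T$ when all contrasts and norms are exact.

Put $L=R+4\pi$ and

$$\Psi(f_1,f_2)=\{L(f_1)+L(f_2)\}/2-\|f_1-f_2\|^2/8.$$

Let $(f_1^\circ,f_2^\circ)$ minimize $\Psi$ to within $\varepsilon$. For every $f'$,

$$2\Psi(f_1^\circ,f_2^\circ)\le\Psi(f_1^\circ,f')+\Psi(f_2^\circ,f')+2\varepsilon.$$

By the identity, this rearranges to

$$R(\bar f^\circ)-R(f')+V/4+2\pi(f_1^\circ)+2\pi(f_2^\circ)\le4\pi(f')+2\varepsilon.$$

The upper bound in (13) now shows that the criterion (7) at this pair is at most $w+2\varepsilon$. The lower bound in (13), with $f'=f^*$, shows that the criterion at the selected pair is at least $R(\hat f)-R(f^*)-6\pi(f^*)-w$. Comparing the two values finishes the proof. ∎

The next lemma collects published results. Part (a) is Theorem 2.6.7 of van der Vaart and Wellner (1996). Part (b) combines Corollary 5.1 of Chernozhukov et al. (2014), applied with envelope $\max(G,\sigma)$, and Talagrand's inequality in the form of Bousquet (2002). We write $\mathbb E_\nu$ for the average of $\nu$ i.i.d. observations.

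**Lemma 2 (Empirical process bounds).** *Let $\mathcal H$ be a countable class with envelope $G$. Let $\mathcal N(\varepsilon)$ be the supremum, over finitely supported laws $Q$, of its $L^2(Q)$ covering number at radius $\varepsilon\|G\|_{L^2(Q)}$. The following hold with an absolute constant $C$.*

*(a) If the subgraphs of $\mathcal H$ shatter no set of $v$ points, then $\mathcal N(\varepsilon)\le(C/\varepsilon)^{2v}$ for $0<\varepsilon\le1$.*

*(b) Suppose that $\mathcal N(\varepsilon)\le(A/\varepsilon)^v$ for $0<\varepsilon\le1$, where $A\ge e$ and $v\ge1$. Suppose also that $G\le M$ and $\sup_{\mathcal H}\mathbb E\varphi^2\le\sigma^2$, where $0<\sigma\le M$. Put $\Lambda=v\log\{A(1+\|G\|_2/\sigma)\}$. Then, for $w>0$, with probability at least $1-e^{-w}$,*

$$\sup_{\varphi\in\mathcal H}|(\mathbb E_\nu-\mathbb E)\varphi|\le C\Big\{\sigma\sqrt{\frac{\Lambda+w}{\nu}}+M\frac{\Lambda+w}{\nu}\Big\}.$$

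**Lemma 3 (Deviations around a fixed tree).** *Take $\nu$ i.i.d. copies of $(X,\widetilde Y)$, with $X\sim\mu$ and $\mathbb E(\widetilde Y^2\mid X)\le1$. Fix $f_0\in\mathcal T$, $\gamma\ge0$ and $u\ge1$. Write $h=f-f_0$ and $\ell=f+f_0-2\widetilde Y$. With probability at least $1-e^{-u}$, for all $K\ge k(f_0)$ and all $f,f'\in\mathcal T$ of size at most $K$,*

$$\begin{aligned}
|(\mathbb E_\nu-\mathbb E)\psi([h]_\gamma\ell)|&\le\eta\|h\|_\mu^2+C\{H_K(\nu\gamma^2)+u\}/\nu,\\
|(\mathbb E_\nu-\mathbb E)\psi((h-[h]_\gamma)\ell)|&\le\eta\|h\|_\mu^2+C\{H_K(\nu)+u\}/\nu,\\
|(\mathbb E_\nu-\mathbb E)(f-f')^2|&\le\eta(\|h\|_\mu^2+\|f'-f_0\|_\mu^2)+C\{H_K(\nu)+u\}/\nu,
\end{aligned}$$

*where $C$ depends only on $\eta$.*

*Proof.* Fix $K$ and a radius $\delta>0$. Let

$$\mathcal B=\{f\in\mathcal T:k(f)\le K,\ \|f-f_0\|_\mu\le\delta\},\qquad F=\sup_{f\in\mathcal B}|f-f_0|\le2.$$

Restrict the three classes in the statement to $f,f'\in\mathcal B$. Set $a=\gamma$ for the first class and $a=2$ for the other two. The first two classes have envelope $G=\min\{4/\eta,\ (2+2|y|)\min(F,a)\}$, and the third has envelope $G=4F$. In each class, every member has $L^2$ norm at most $4\delta$, and

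$$\|G\|_2\le4\|\min(F,a)\|_\mu\le4a. \tag{14}$$

The use of such local envelopes follows Giné and Koltchinskii (2006).

**Step 1 (Entropy).** A *skeleton* is a tree shape together with a split variable at each internal node. There are at most $(4p)^K$ skeletons with at most $K$ leaves. Fix one, and fix $d$ points $(x_i,y_i,z_i)$.

At any node, the possible sets of points sent to the left are nested, so each is determined by its size. The assignment of points to leaves is therefore determined by the leaf counts $d_1,\dots,d_K$. There are at most $\binom{d+K}{K}\le\{e(1+d/K)\}^K$ assignments.

For fixed $(x,y)$, both $[h]_\gamma\ell$ and $(h-[h]_\gamma)\ell$ are piecewise polynomials in the leaf value $f(x)$, with at most three pieces and degree at most two. Each has at most six intervals of monotonicity, and composition with $\psi$ preserves this. The leaf values for which the function exceeds $z_i$ thus form at most six intervals. Varying the value of leaf $j$ produces at most $24d_j+1$ subgraph patterns.

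By the arithmetic-geometric mean inequality, the total number of patterns is at most $\{24e(1+d/K)^2\}^K$. For $d=15K$, this is less than $2^d$. The same count applies to the class $\{f-f_0:f\in\mathcal B\}$, whose envelope is $F$.

Apply Lemma 2(a) and sum over skeletons. For the third class, also use

$$|(f-f')^2-(g-g')^2|\le4(|f-g|+|f'-g'|).$$

All three classes then satisfy $\mathcal N(\varepsilon)\le(Cp/\varepsilon)^{60K}$.

**Step 2 (The envelope for one split).** Let $K=2$, and regard a constant tree as a split with equal leaf values. Suppose $F(x)>z>0$. Then for some $f\in\mathcal B$, the point $x$ lies in a cell $Q_0\cap Q$ on which $|f-f_0|>z$, where $Q_0$ is a leaf of $f_0$ and $Q$ is a leaf of $f$. This cell has $\mu$-measure at most $\delta^2/z^2$.

Group these cells by the choice of $Q_0$, the split variable of $f$, and the side of the split. There are at most $4p$ groups. Each is a countable chain under inclusion, so its union also has measure at most $\delta^2/z^2$. Hence $\mu(F>z)\le4p\delta^2/z^2$, and integration gives

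$$\|\min(F,a)\|_\mu^2\le\delta^2+8p\delta^2\log_+(a/\delta). \tag{15}$$

**Step 3 (Peeling).** Put $\delta_0^2=\{H_K(\nu a^2)+u\}/\nu$, so that $\delta_0^2\ge K/(2\nu)$. If $\delta_0\ge2$, the claim follows from boundedness of the classes.

Otherwise, consider the radii $\delta_l=2^l\delta_0$ for all $l\ge0$ with $\delta_l<4$. The largest is at least $2$, so its ball contains every tree in $\mathcal T$ of size at most $K$. At each radius, $a^2/\delta_l^2\le2\nu a^2/K$. Use (14) when $K\ge3$, and (14) with (15) when $K=2$. For $\sigma=4\delta_l$, the quantity $\Lambda$ in Lemma 2(b) then satisfies

$$\Lambda\le CK\log\{Cp(1+\|G\|_2/\delta_l)\}\le CH_K(\nu a^2).$$

Apply that lemma with $M=4/\eta$ and $w=u+K+l+1$. The supremum at radius $\delta_l$ is at most

$$C\{2^l\sqrt{1+l}+1+l\}\,\delta_0^2\le\eta\delta_l^2/4+C'\delta_0^2.$$

The failure probabilities, summed over $K\ge2$, $l\ge0$ and the three classes, total less than $e^{-u}$.

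Finally, choose the least $l$ whose ball contains the tree or trees in question. Then $\delta_l^2$ is at most $\delta_0^2$ plus four times their largest squared distance from $f_0$. Together with $H_K(4\nu)\le CH_K(\nu)$, this proves the lemma. ∎

For the last lemma, let $P_f$ be the law of $(X,\widetilde Y)$ with $X$ uniform, $\widetilde Y\in\{-1,1\}$ and conditional mean $f$. If $|f|,|f'|\le1/2$, then

$$\mathrm{KL}(P_f,P_{f'})\le\int\frac{(f-f')^2}{1-f'^2}\,dP\le2\|f-f'\|^2. \tag{16}$$

We use two standard testing bounds (Tsybakov, 2009, Chapter 2). For two laws at divergence at most $\alpha$, every test has maximal error probability at least $e^{-\alpha}/4$. For $M$ laws, each at divergence at most $\alpha$ from a common law, Fano's inequality gives maximal error probability at least $1-(\alpha+\log2)/\log M$.

**Lemma 4 (Trees of bounded height).** *Let $\nu\ge1$, $0<a\le1/4$, $t\ge2$ and $K\ge2$. For every possibly randomized estimator $\hat f$ based on $\nu$ observations, there is $f\in\mathcal F_K$ with $|f|\le a$ such that*

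$$P_f^{\otimes\nu}\Big[\|\hat f-f\|^2\ge c\min\Big\{a^2,\frac{H_K(\nu a^2)+t}{\nu}\Big\}\Big]>e^{-t},$$

*where $c>0$ is an absolute constant.*

*Proof.* Put $\xi=\nu a^2$. It suffices to prove the bound $c\min(a^2,z/\nu)$ separately for each summand $z$ of $H_K(\xi)+t$. A summand bounded by an absolute constant is covered by the case $z=t$.

**Step 1 (The term $t$).** Take the constant functions $\pm\varepsilon$, with $\varepsilon^2=\min\{a^2,t/(32\nu)\}$. The total divergence is at most $t/4$. For one of them, the squared error is at least $\varepsilon^2$ with probability at least $e^{-t/4}/4>e^{-t}$.

For the other terms we use the following consequence of Fano's inequality, with common law $P_0^{\otimes\nu}$. Suppose $M\ge4$ functions have norm $\varepsilon$ and pairwise distances at least $\varepsilon/2$, and that $\varepsilon^2\le(\log M)/(8\nu)$. Then for one of them, the squared error is at least $\varepsilon^2/16$ with probability at least $1/4>e^{-t}$.

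**Step 2 (The term $\log\log(16+\xi)$ for $K=2$).** We use a multiscale family, as in Gao et al. (2020). We may assume that $M=\lfloor\log_8\xi\rfloor\ge4$. Put $\varepsilon^2=(\log M)/(8\nu)$ and

$$f_j=\varepsilon2^j\,\mathrm I\{x_1\le-1+2\cdot4^{-j}\},\qquad1\le j\le M.$$

These functions have norm $\varepsilon$ and pairwise inner products at most $\varepsilon^2/2$. Their squared heights are at most $8^M/\nu\le a^2$. Since $\log M\asymp\log\log(16+\xi)$, the bound follows.

**Step 3 (A code).** Let $k=\max\{1,\lfloor(K-1)/2\rfloor\}$, so that $K/4\le k\le K$. For $L\ge2$, a Hamming ball of radius $k/8$ in $\{1,\dots,L\}^k$ has at most $e^{0.38k}L^{k/8}\le L^{3k/4}$ points. A greedy choice gives at least $L^{k/4}$ words $\omega$ at pairwise distance at least $k/8$.

Given orthonormal functions $\phi_{j,l}$, set

$$f_\omega=\varepsilon k^{-1/2}\sum_{j=1}^k\phi_{j,\omega_j}.$$

These have norm $\varepsilon$ and pairwise distances at least $\varepsilon/2$. If $L^{k/4}<4$, then $k\log L$ is bounded by an absolute constant. Otherwise, Fano's inequality applies whenever $\varepsilon^2\le k\log L/(32\nu)$. Divide the range of $x_1$ into $k$ equal intervals $I_j$.

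**Step 4 (The term $K\log(e+\xi/K)$ for $K\ge3$).** Let $L=2+\lfloor\sqrt{\xi/k}\rfloor$, so that $k\log L\asymp K\log(e+\xi/K)$. Divide each $I_j$ into $L$ equal intervals $I_{j,l}$, and take $\phi_{j,l}=\sqrt{kL}\,\mathrm I\{x_1\in I_{j,l}\}$. Then $f_\omega$ has at most $2k+1\le K$ leaves and height $\varepsilon\sqrt L$. Choose

$$\varepsilon^2=\min\{a^2/L,\ k\log L/(32\nu)\}.$$

If $\xi<k$, then $L=2$. If $\xi\ge k$, then $L^2\le9\xi/k$, so $a^2/L\ge kL/(9\nu)$. In both cases $\varepsilon^2\ge c\min\{a^2,k\log L/\nu\}$, as required.

**Step 5 (The term $K\log p$).** For $p\le2$, this term is covered by Step 1 if $K=2$ and by Step 4 if $K\ge3$. For $p\ge3$, take $L=p-1$ and

$$\phi_{j,l}=\sqrt k\,\mathrm I\{x_1\in I_j\}\operatorname{sign}(x_{l+1}).$$

Then $f_\omega$ has at most $2k\le K$ leaves and height $\varepsilon$. Since $k\log L\asymp K\log p$, the choice $\varepsilon^2=\min\{a^2,k\log L/(32\nu)\}$ completes the proof. ∎
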